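\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A short proof of Bernstein's inequality\\
for weakly dependent Banach-valued sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Bernstein-type inequality of
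Blanchard and Zadorozhnyi for $\cC$-mixing sums in a Banach space with a smooth
norm. Smoothness and mixing serve only to bound conditional second moments, and
the exponential estimate is the classical one for real variables. The constants
improve, and the smoothness constant no longer multiplies the confidence
parameter.
\end{abstract}

\noindent\textbf{MSC:} primary 60E15; secondary 60B11.\\
\textbf{Keywords:} Bernstein inequality, weak dependence, smooth Banach space,
potential function.

\section{Introduction}

Consider centered random vectors $X_1,X_2,\ldots$ in a separable Banach space
$(\cB,\norm{\cdot})$, with partial sums $S_n=X_1+\dots+X_n$. This note is about
deriving exponential tail bounds for $\norm{S_n}$ with as little analysis in
$\cB$ as possible. For independent summands, the method of Yurinskii
\cite{Yur76} (see also Pinelis and Sakhanenko \cite{PS86}) is very economical.
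Bernstein's argument is applied to the real martingale
$\E[\norm{S_n}\mid X_1,\ldots,X_j]$, and the geometry of $\cB$ is needed only to
bound $\E\norm{S_n}$, for which a second moment is enough.

Independence is what controls the increments of that martingale, so other tools
were developed for vector-valued martingales in smooth spaces. Pinelis
\cite{Pin92,Pin94} uses a differential inequality for
$\cosh(\lambda\norm{\cdot})$. Juditsky and Nemirovski \cite{JN08}, and recently
Luo et al.\ \cite{Luo26}, replace the norm by a regularization with a Lipschitz
gradient. Rakhlin and Sridharan \cite{RS17} and Cutkosky and Mehta \cite{CM21}
pass to real martingales through pathwise inequalities from online learning.

Among weakly dependent processes, a broad class is formed by the $\cC$-mixing
processes of Maume-Deschamps \cite{MD06}. In the real-valued, geometrically
mixing case, a Bernstein-type inequality is due to Hang and Steinwart
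\cite{HS17}. Blanchard and Zadorozhnyi \cite{BZ19} proved one for smooth Banach
spaces and arbitrary mixing rates, and applied it to kernel regression. Their
proof splits the sample into blocks and adapts the computation of Pinelis to each
block.

We show that their theorem can be proved as economically as in the independent
case. For a block of $N$ terms with partial sums $T_j$, we replace Yurinskii's
martingale by the explicit process
\begin{equation}\label{eq:V}
  V_j=\sqrt{\norm{T_j}^2+(N-j)Bw},\qquad j=0,\ldots,N,
\end{equation}
where $B$ is the smoothness constant and $w$ bounds the conditional second moment
of one term. This process starts at a constant and ends at $\norm{T_N}$. Jensen's
inequality bounds its drift, and the triangle inequality bounds its fluctuations.
Bernstein's argument needs nothing more. The function in \eqref{eq:V} is borrowed
from online linear optimization, where such potentials were used by Abernethy,
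Bartlett, Rakhlin and Tewari \cite{ABRT08} and, for smooth norms, by Rakhlin,
Shamir and Sridharan \cite[Proposition~4]{RSS12}.

Section~\ref{sec:prelim} defines the mixing coefficients.
Section~\ref{sec:main} states the assumptions and results, and compares the
argument with earlier ones. The proofs are in the Appendix and use no result from
the papers cited above.

\section{Preliminaries and Notations}\label{sec:prelim}

Throughout, $\cB$ is a real separable Banach space with dual
$(\cB^\star,\norm{\cdot}_\star)$, and $\cX$ is its closed ball of radius $c>0$
around the origin. The process $(X_i)_{i\ge1}$ takes values in $\cX$. We put
$\cM_j=\sigma(X_i:1\le i\le j)$, which is the trivial $\sigma$-algebra for
$j\le0$, and $\E_j=\E[\,\cdot\mid\cM_j]$. Inequalities between random variables
hold almost surely. For a finite set $I$ of indices, $S_I=\sum_{i\in I}X_i$.

Let $\cC$ be a linear space of bounded measurable real functions on $\cX$,
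equipped with a seminorm $C(\cdot)$.

\begin{definition}[\cite{MD06,BZ19}]\label{def:mix}
The $\cC$-mixing coefficient at lag $k\ge1$ is
\[
  \Phi_\cC(k)=\sup\bigl\{
  \norm{\E_i\varphi(X_{i+k})-\E\varphi(X_{i+k})}_\infty:\
  i\ge1,\ \varphi\in\cC,\ C(\varphi)\le1\bigr\}.
\]
The process is $\cC$-mixing if these coefficients tend to zero.
\end{definition}

By $L_1$--$L_\infty$ duality, this agrees with the definition through covariances
that is also given in \cite{BZ19}. We work at a single lag $k$ and assume
$\Phi_\cC(k)<\infty$, since the bounds are vacuous otherwise. Applying the
definition to $\varphi/t$ and letting $t\downarrow C(\varphi)$ gives
\begin{equation}\label{eq:mix}
  \E_{i-k}\,\varphi(X_i)\le \E\varphi(X_i)+C(\varphi)\,\Phi_\cC(k)
  \qquad(\varphi\in\cC,\ i\ge1).
\end{equation}
For $i\le k$ this holds because $\E_{i-k}=\E$.

\begin{example}\label{ex:tau}
When $\cC$ consists of the Lipschitz functions on $\cX$ and $C(\varphi)$ is the
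Lipschitz constant of $\varphi$, one speaks of $\tau$-mixing.
\end{example}

\section{Main assumptions and results}\label{sec:main}

\subsection{Assumptions}

The three hypotheses are those of \cite{BZ19}.

\medskip\noindent\textbf{Assumption A1.}
Away from the origin, the norm is twice G\^ateaux differentiable in every
direction. Writing $D_s\in\cB^\star$ for its derivative at $s$, there are
constants $A_1\ge1$ and $A_2>0$ such that, for all $s\ne0$ and $x\in\cB$,
\[
  \norm{D_s}_\star\le A_1,\qquad
  \Bigl|\frac{d^2}{dt^2}\Big|_{t=0}\norm{s+tx}\Bigr|
  \le A_2\frac{\norm{x}^2}{\norm{s}}.
\]

\noindent\textbf{Assumption A2.}
For some $\sigma>0$ and every $i\ge1$, we have $\norm{X_i}\le c$ and
$\E\norm{X_i}^2\le\sigma^2$.

\medskip\noindent\textbf{Assumption A3.}
The space $\cC$ contains the restrictions to $\cX$ of the continuous linear forms
and of the squared norm. For some constants $C_1$ and $C_2$,
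\[
  C\bigl(\inner{u,\cdot}\bigr)\le C_1\norm{u}_\star\quad(u\in\cB^\star),
  \qquad C\bigl(\norm{\cdot}^2\bigr)\le C_2 .
\]

\begin{example}\label{ex:hilbert}
A Hilbert space satisfies A1 with $A_1=A_2=1$. The seminorm of
Example~\ref{ex:tau} satisfies A3 with $C_1=1$ and $C_2=2c$.
\end{example}

\subsection{Main result and corollaries}

For a given lag $k$, set
\begin{equation}\label{eq:const}
  B=A_1^2+A_2,\qquad m=A_1C_1\Phi_\cC(k),\qquad w=\sigma^2+C_2\Phi_\cC(k).
\end{equation}

\begin{theorem}\label{thm:main}
Let $(X_i)_{i\ge1}$ be centered, and let Assumptions A1--A3 hold. For all
positive integers $n,\ell,k$ with $\ell k\le n$, and all $\nu>0$,
\begin{equation}\label{eq:sharp}
  \Prob\biggl(\frac{\norm{S_n}}{n}\ge
  m+\sqrt{\frac{Bw}{\ell}}+\sqrt{\frac{2w\nu}{\ell}}+\frac{c\nu}{3\ell}\biggr)
  \le e^{-\nu}.
\end{equation}
In particular,
\begin{equation}\label{eq:BZ}
  \Prob\Biggl(\frac{\norm{S_n}}{n}\ge
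  4A_1C_1\Phi_\cC(k)
  +4\sqrt{\frac{B\bigl(\sigma^2+C_2\Phi_\cC(k)\bigr)\nu}{\ell}}
  +\frac{4c\nu}{3\ell}\Biggr)\le 2e^{-\nu}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:BZ} is the main theorem of \cite{BZ19}, where it is stated
for $\ell\ge2$ and $n=\ell k+r$ with $0\le r<k$. To balance its terms, Blanchard
and Zadorozhnyi introduce the \emph{effective sample size} $\ell^\star$. This is
the largest $\ell\in\{1,\ldots,n\}$ such that
\[
  C_1\Phi_\cC\bigl(\lfloor n/\ell\rfloor\bigr)
  \le\max\bigl(c/\ell,\ \sigma/\sqrt{\ell}\bigr),
\]
with $\ell^\star=1$ if there is no such $\ell$. The second form of their theorem
then follows by substitution.

\begin{theorem}[\cite{BZ19}]\label{thm:eff}
In the setting of Theorem~\ref{thm:main}, let $C_1>0$ and
$M_1=2+2\sqrt B\,\bigl(1+\frac{2C_2}{C_1c}\bigr)$. For all $\nu\ge1$,
\[
  \Prob\biggl(\frac{\norm{S_n}}{n}\ge
  \frac{\sigma\,(4A_1+6\sqrt{B\nu})}{\sqrt{\ell^\star}}
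  +\frac{c\,(4A_1+M_1\nu)}{\ell^\star}\biggr)\le2e^{-\nu}.
\]
\end{theorem}

The learning bounds of \cite{BZ19} rest on the following special case. It appears
there with the constants $13$ and $21$ in front of the two terms.

\begin{corollary}\label{cor:hilbert}
Let $(X_i)_{i\ge1}$ be a centered $\tau$-mixing process in a separable Hilbert
space, satisfying A2. For $0<\eta\le1/2$, with probability at least $1-\eta$,
\[
  \frac{\norm{S_n}}{n}\le 6\log\Bigl(\frac2\eta\Bigr)
  \Bigl(\frac{\sigma}{\sqrt{\ell^\star}}+\frac{c}{\ell^\star}\Bigr).
\]
\end{corollary}

\subsection{Discussion of results}

We first compare the argument with the original one. The proof in \cite{BZ19}
differentiates $t\mapsto\cosh(\lambda\norm{s+tx})$ twice and estimates an integral
remainder by inequalities between hyperbolic functions. It then needs a separate
lemma on regular conditional distributions, because the derivative of the norm is
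evaluated at a random point. Both steps are absent here. We differentiate only the
squared norm, at deterministic points, and the outcome (Lemma~\ref{lem:second}) is
the standard estimate that one would need for Chebyshev's inequality on a block.
The process \eqref{eq:V} turns this estimate into an exponential bound with no
further use of smoothness or mixing. We keep from \cite{HS17,BZ19} the splitting
into residue classes and their recombination by convexity, an idea that goes back
to Hoeffding \cite{Hoe63}.

One could also center each term conditionally and quote a vector-valued martingale
inequality on each block. This moves the work into the quoted result. For
\cite{Pin94}, that work is again the analysis of the hyperbolic cosine. For
\cite{JN08,Luo26}, it consists of proving that a regularized norm has a Lipschitz
gradient and tuning the regularization. The pathwise bounds of \cite{RS17,CM21}
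require an auxiliary sequence, and in their variance-sensitive form they leave a
random sum of squared norms to be controlled. None of these steps is needed for
\eqref{eq:V}. Conditional centering is not needed either, since a bias $m$ in the
summands just adds $m$ to the drift.

The potential and the scalar Bernstein estimate are both known. The contribution
of this note is the observation that together they prove the theorem directly.
The separation of $B$ from $\nu$ in \eqref{eq:sharp} is a by-product. Such a
separation is familiar for independent sums \cite{Yur76,PS86} and for light-tailed
martingales \cite{JN08,Luo26}. The dependence on the mixing rate is the same as in
\cite{BZ19}.

\appendix
\section{Proofs of results in Section~\ref{sec:main}}

We use two lemmas. Both are stated under the hypotheses of
Theorem~\ref{thm:main}, with the notation \eqref{eq:const}.

\begin{lemma}\label{lem:second}
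Let $i\ge1$, and let $T$ be a bounded $\cM_{i-k}$-measurable random vector in
$\cB$. Then
\[
  \E_{i-k}\norm{X_i}^2\le w
  \qquad\text{and}\qquad
  \E_{i-k}\norm{T+X_i}^2\le(\norm{T}+m)^2+Bw .
\]
\end{lemma}

\begin{lemma}\label{lem:block}
Let $b>0$ and $\lambda=1/(b+c/3)$. If $I=\{i_1<\dots<i_N\}$ is an arithmetic
progression of positive integers with step $k$, then
\[
  \E\, e^{\lambda\norm{S_I}}\le
  \exp\Bigl(\lambda\sqrt{NBw}+\lambda N\Bigl(m+\frac{w}{2b}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
The first claim is \eqref{eq:mix} for $\varphi=\norm{\cdot}^2$.

For the second, fix $s,x\in\cB$ and let $h(t)=\norm{s+tx}$. If $h$ has no zero,
A1 gives $(h^2)''=2(h')^2+2hh''\le2B\norm{x}^2$. If $h(t_0)=0$, then
$h(t)^2=(t-t_0)^2\norm{x}^2$, and the same bound holds because $B\ge1$. With the
convention $D_0=0$, Taylor's formula gives
\[
  \norm{s+x}^2\le\norm{s}^2+2\norm{s}\inner{D_s,x}+B\norm{x}^2 .
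\]
Since $X_i$ is centered and $C(\inner{D_s,\cdot})\le A_1C_1$, inequality
\eqref{eq:mix} yields $\E_{i-k}\inner{D_s,X_i}\le m$. Taking $x=X_i$ therefore
proves the claim for constant $T=s$. It follows for countably-valued $T$ by
restriction to each event $\{T=s\}\in\cM_{i-k}$. As $\cB$ is separable, a general
$T$ is a uniform limit of such vectors, and both sides pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For $0\le j\le N$, put
\[
  T_j=X_{i_1}+\dots+X_{i_j},\qquad
  g_j(t)=\sqrt{t^2+(N-j)Bw},\qquad V_j=g_j(\norm{T_j}).
\]
Each $g_j$ is $1$-Lipschitz, $V_0=\sqrt{NBw}$, and $V_N=\norm{S_I}$. Fix $j\ge1$
and write $\E'=\E_{i_j-k}$. The vector $T_{j-1}$ is $\cM_{i_j-k}$-measurable, so
Jensen's inequality and Lemma~\ref{lem:second} give
\begin{equation}\label{eq:drift}
  \E'V_j\le\sqrt{\E'V_j^2}\le g_{j-1}(\norm{T_{j-1}}+m)\le V_{j-1}+m .
\end{equation}
Next, write $V_j=U+Y$, where $U=g_j(\norm{T_{j-1}})$ is $\cM_{i_j-k}$-measurable.
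By the triangle inequality, $|Y|\le\norm{X_{i_j}}$. Hence $|Y|\le c$ and
$\E'Y^2\le w$. Since $p!\ge2\cdot3^{p-2}$ for $p\ge2$, the exponential series
gives Bernstein's estimate
\[
  e^{\lambda Y}\le1+\lambda Y+\frac{\lambda^2Y^2}{2(1-\lambda c/3)}
  =1+\lambda\Bigl(Y+\frac{Y^2}{2b}\Bigr).
\]
Apply $\E'$, use $1+t\le e^t$, and multiply by $e^{\lambda U}$. Together with
\eqref{eq:drift}, this yields
\[
  \E'e^{\lambda V_j}
  \le\exp\Bigl(\lambda\,\E'V_j+\frac{\lambda w}{2b}\Bigr)
  \le e^{\lambda V_{j-1}}\exp\Bigl(\lambda\Bigl(m+\frac{w}{2b}\Bigr)\Bigr).
\]
Taking expectations and iterating over $j=N,\ldots,1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $\{1,\ldots,n\}$ into its residue classes $I_1,\ldots,I_k$ modulo $k$. Each
has at least $\ell$ elements. Let
\[
  b=\sqrt{\frac{w\ell}{2\nu}},\qquad \lambda=\frac1{b+c/3},\qquad
  \mu=m+\sqrt{\frac{Bw}{\ell}}+\frac{w}{2b},\qquad
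  Z_q=\norm{S_{I_q}}-|I_q|\,\mu .
\]
Since $\sqrt{N}\le N/\sqrt{\ell}$ for $N\ge\ell$, Lemma~\ref{lem:block} shows that
$\E e^{\lambda Z_q}\le1$ for every $q$. Moreover
$\norm{S_n}-n\mu\le Z_1+\dots+Z_k$, so by convexity
\[
  \E\exp\Bigl(\frac{\lambda}{k}\bigl(\norm{S_n}-n\mu\bigr)\Bigr)
  \le\frac1k\sum_{q=1}^k\E e^{\lambda Z_q}\le1 .
\]
By Markov's inequality, with probability at least $1-e^{-\nu}$,
\[
  \frac{\norm{S_n}}{n}<\mu+\frac{k\nu}{n\lambda}
  \le\mu+\Bigl(b+\frac c3\Bigr)\frac{\nu}{\ell}
  =m+\sqrt{\frac{Bw}{\ell}}+\sqrt{\frac{2w\nu}{\ell}}+\frac{c\nu}{3\ell}.
\]
This is \eqref{eq:sharp}. Inequality \eqref{eq:BZ} is trivial for $\nu\le1/2$,
since then $2e^{-\nu}>1$. For $\nu>1/2$ it follows from \eqref{eq:sharp}, because
$\sqrt B+\sqrt{2\nu}\le2\sqrt{2B\nu}\le4\sqrt{B\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff} and Corollary~\ref{cor:hilbert}]
If $\ell^\star=1$, both thresholds exceed $c\ge\norm{S_n}/n$, and there is nothing
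to prove. Otherwise, take $\ell=\ell^\star$ and $k=\lfloor n/\ell\rfloor$, and put
$\varepsilon=\sigma/\sqrt\ell+c/\ell$. Then $C_1\Phi_\cC(k)\le\varepsilon$, so
$m\le A_1\varepsilon$. By the inequality between arithmetic and geometric means,
\[
  \sqrt{\frac w\ell}
  \le\frac{\sigma}{\sqrt\ell}+\sqrt{\varepsilon\cdot\frac{C_2}{C_1\ell}}
  \le\frac{3\sigma}{2\sqrt\ell}+\frac{c}{2\ell}\Bigl(1+\frac{C_2}{C_1c}\Bigr).
\]
Inserting these two bounds into \eqref{eq:BZ}, and using $\sqrt\nu\le\nu$ in the
coefficient of $c/\ell$, proves Theorem~\ref{thm:eff}.

With the constants of Example~\ref{ex:hilbert}, we have $B=2$, and the two bounds
read $m\le\varepsilon$ and $\sqrt{w/\ell}\le3\varepsilon/2$. For
$\nu=\log(2/\eta)\ge1$, the threshold in \eqref{eq:sharp} is therefore at most
$(1+3\sqrt2+\frac13)\,\nu\varepsilon\le6\nu\varepsilon$. This proves the
corollary.
\end{proof}

\end{document}
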